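# On the error probabilities of convolution type kernel regression estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a random design with a kernel quantile estimator gives the Gasser–Müller estimator the asymptotic mean squared error that it has for a regular fixed design. We determine how far this agreement extends to error probabilities. We consider interior points, normal errors, a smooth positive design density and a regression bandwidth of optimal order.

For the recommended quantile bandwidth we find the exact logarithmic asymptotics. They are normal up to an explicit threshold. Beyond it a single gap in the design determines the exponent, and the Bahadur efficiency relative to the fixed design is zero. Every partition that is linear in the order statistics and has the usual bias suffers this loss at some points of every interval, already for uniform design. A nonlinear modification attains the fixed design exponent and leaves the mean squared error unchanged to every polynomial order.

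## 1 Introduction

Let $T_1<\dots<T_n$ be an ordered sample from a density $f$ on $[0,1]$ with distribution function $F$, and let

$$Y_i=r(T_i)+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $\xi_i$ are independent of each other and of the design, and are standard normal unless stated otherwise. A convolution type estimator assigns to $Y_i$ a cell with endpoints $s_{i-1},s_i$ and has the form

$$\hat r(t)=\sum_{i=1}^n w_i(t)Y_i,\qquad w_i(t)=\int_{s_{i-1}}^{s_i}K_h(t-u)\,du, \tag{1.2}$$

where $K_h=h^{-1}K(\cdot/h)$. Gasser and Müller (1979) cut midway between the design points. For the regular fixed design $T_i=F^{-1}(i/(n+1))$ the variance is then asymptotically

$$v_0(t)=\frac{\sigma^2M(K)}{nhf(t)},\qquad M(K)=\int K^2 .$$

For random design it is $3v_0/2$. Chu and Marron (1991), Jones, Davies and Park (1994) and Hall and Turlach (1997) discuss averaging devices that remove the factor $3/2$. Herrmann (1996) analyzes cut points given by a kernel quantile estimator with bandwidth $g$. She recovers the fixed design bias and variance, finds that $g$ enters only in second order terms, and recommends a value of $g$ on that basis.

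We ask whether this result can be strengthened from two moments to the exponent

$$R_n(t,x)=-\log P\{|\hat r(t)-r(t)|>x\}.$$

For the regular fixed design and $h$ of optimal order,

$$R_n(t,x)\sim\frac{x^2}{2v_0(t)}\qquad\text{whenever } nhx^2\to\infty . \tag{1.3}$$

For fixed $x$ this has order $nh$. We show that Herrmann's estimator has an exponent of order $nh^{2/3}g^{1/3}$ when $g=o(h)$, so that $g$ has a first order effect. We also show that the loss cannot be avoided in two large classes of linear rules, and we construct rules that avoid it.

For the Nadaraya–Watson estimator, large deviations with speed $nh$ are treated by Louani (1999) and Mokkadem, Pelletier and Thiam (2008). We know of no corresponding results for (1.2) with random design. The competition between a normal deviation and one large summand goes back to Nagaev (1969); see Brosset, Klein, Lagnoux and Petit (2020) for the rate function at the transition. The closest statistical precedent is the preprint arXiv:2612.07201. It shows that one sampling gap affects the deviations of the Hayashi–Yoshida covariance estimator, and leaves open the exact constant and the critical scale for that estimator.

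Section 2 describes the rules for choosing cells. Section 3 contains the results and their proofs, with auxiliary lemmas in the Appendix.

## 2 Comparison of rules for choosing the cells

Throughout, $K$ is a continuously differentiable kernel of order $k\ge2$ with support $[-1,1]$, $r\in C^k[0,1]$, and $h\asymp n^{-1/(2k+1)}$. Thus $v_0\asymp h^{2k}$ and $n^{-1/2}\log n=o(h^k)$. The letter $J$ denotes a compact subinterval of $(0,1)$ of positive length.

Write $Q=F^{-1}$ and $q=Q'$. Fix any $L>1$. For an integer $b\ge2$, let $\mathcal Q_b$ consist of all $Q\in C^b[0,1]$ with

$$Q(0)=0,\quad Q(1)=1,\quad q\ge1/L,\quad |Q^{(j)}|\le L\quad(1\le j\le b).$$

A *rule* computes cut points $s_0=0,s_1,\dots,s_{n-1},s_n=1$ from the design. It may depend on $n$, $h$ and $K$, but not on $t$ or $f$. Put $d_i=s_i-s_{i-1}$. The rule is *ordered* if all $d_i\ge0$ for every sample. It is *efficient* for a design if, for every $r$ and $J$, uniformly in $t\in J$,

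$$E\hat r(t)=(K_h*r)(t)+o(h^k), \tag{2.1}$$

$$\operatorname{Var}\hat r(t)=(1+o(1))\,v_0(t). \tag{2.2}$$

These are the leading terms in Herrmann's mean squared error formula.

### 2.1 Linear rules

A rule is *linear* if each $s_i$ is an affine function of $T_1,\dots,T_n$ and $\sum_i|d_i|\le A_0$ for all samples and all $n$, with some constant $A_0$. For ordered rules this bound is automatic.

Let $D_0=T_1$, $D_j=T_{j+1}-T_j$ for $1\le j<n$, and $D_n=1-T_n$. These spacings sum to one, so a linear rule can be written as

$$d_i=\sum_{j=0}^nA_{ij}D_j,\qquad \sum_iA_{ij}=1,\qquad\sum_i|A_{ij}|\le A_0 . \tag{2.3}$$

The two conditions follow by letting $D_j\to1$. In the same way, $A_{ij}\ge0$ for ordered rules.

We call a linear rule *centred* if it gives $\max_i|s_i-i/n|=o(h)$ for the equidistant design $T_i=i/(n+1)$.

### 2.2 Smoothing the order statistics

Let $K_s$ be a bounded symmetric kernel of order $k_s\ge2$ on $[-1,1]$, and let $1/(n+1)\le g\to0$. Herrmann's definition (2.5) is the *quantile rule*

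$$s_i=\sum_la_lT_{i+l},\qquad a_l=\int_{(l-1)/((n+1)g)}^{l/((n+1)g)}K_s(u)\,du . \tag{2.4}$$

Only $1-m\le l\le m$ contribute, where $m=\lceil(n+1)g\rceil$. In place of her boundary kernels we use the reflections $T_{1-j}=-T_j$ and $T_{n+j}=2-T_{n+1-j}$, $j\ge1$. This affects only $O(m)$ cut points at either end.

The rule is linear and centred, and it is ordered if $K_s\ge0$. The choice $g=1/(n+1)$ gives the Gasser–Müller estimator. The recommended bandwidth for $k_s\in\{2,4\}$ has order

$$g\asymp n^{-(3k+1)/((2k+1)(k_s+1))}. \tag{2.5}$$

Put

$$\alpha=\sum_la_l^2\asymp1/m .$$

Then $\alpha=1/2$ for the Gasser–Müller estimator, and $\alpha\sim M(K_s)/(ng)$ if $ng\to\infty$. For uniform design and interior $i$ we have exactly $Ed_i^2=(1+\alpha)/((n+1)(n+2))$, so $\alpha$ measures the relative excess variance. Herrmann's Proposition 2 has an additional factor 4 in this term, which appears to be a slip. Our proofs do not use her expansions.

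### 2.3 Limiting the cell lengths

Start from (2.4) with $K_s\ge0$. Put $\beta=1/\log n$, $N=\lceil\beta n\rceil$ and

$$c_i=(1+\sqrt\beta)\,\frac{T_{i+N}-T_{i-N}}{2N}.$$

The *capped rule* is

$$\tilde s_0=0,\qquad \tilde s_i=\min\{s_i,\ \tilde s_{i-1}+c_i\}\quad(1\le i<n),\qquad\tilde s_n=1 . \tag{2.6}$$

An overlong cell passes its excess to the following cells, as in the waiting time recursion for a queue. The rule is ordered, needs one additional pass through the data, and uses no knowledge of $f$.

### 2.4 An example

For $k=k_s=2$ and uniform design, the results below give the following comparison. The middle column shows up to which order of $x$ the normal exponent, computed from the rule's own variance, is correct.

| Rule | Normal range | Order of $R_n$ for fixed $x$ |
|---|---|---|
| Gasser–Müller | $n^{-1/5}$ | $n^{8/15}$ |
| Quantile rule, $g\asymp n^{-7/15}$ | $n^{-1/15}$ | $n^{32/45}$ |
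| Capped rule | all bounded $x$ | $n^{4/5}$ |
| Regular fixed design | all $x$ | $n^{4/5}$ |

These differences concern small error probabilities. They do not show in the leading term of the mean squared error, which is the same in the last three rows.

## 3 Exact exponents and lower bounds

Given the design, $\hat r(t)$ is normal with variance $V=\sigma^2\sum_iw_i(t)^2$ and mean $(K_h*r)(t)+B$, where

$$B=\sum_i\int_{s_{i-1}}^{s_i}K_h(t-u)\{r(T_i)-r(u)\}\,du .$$

Call a cell *active* if it meets $[t-h,t+h]$. Let $\Delta$ be the largest distance between $T_i$ and an endpoint of its cell, taken over active cells. Then

$$B=O(\Delta) \tag{3.1}$$

if the cells are ordered, or if the active cells have total length $O(h)$. Recall also that $K_h*r-r=O(h^k)$ on $J$.

We begin with the quantile rule. Write

$$\nu=nhf(t),\qquad v=(1+\alpha)v_0(t),\qquad\Lambda=\frac1{\|K\|_\infty}\Big\{\frac{(1+\alpha)M(K)\nu}{\alpha}\Big\}^{1/2}\asymp n\sqrt{gh}.$$

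**Proposition 1:** *Let $Q\in\mathcal Q_b$ with $2\le b\le k_s$, and let $g=o(h)$ and $g^b=O(h^k)$. If $x=x_n>0$ is bounded and $nhx^2\to\infty$, the quantile rule satisfies, uniformly in $t\in J$,*

$$R_n(t,x)\sim R^*:=\min_{y\ge0}\Big\{\Lambda y+\frac{x^2}{2v(1+y^2)}\Big\}. \tag{3.2}$$

*In particular, $R_n(t,x)\sim x^2/(2v)$ if and only if $\limsup x^2/(v\Lambda)\le4$. For fixed $x$,*

$$R_n(t,x)\sim\frac32\,\alpha^{-1/3}\Big(\frac{nhf(t)\,x}{\sigma\|K\|_\infty}\Big)^{2/3}. \tag{3.3}$$

The conditions on $g$ hold for the Gasser–Müller estimator and, with $b=k_s$, for (2.5). The first term in (3.2) is the cost of a gap of length $\Lambda y/(nf(t))$. Placed where $|K|$ is largest, this gap multiplies the conditional variance by $1+y^2$.

**Proof of Proposition 1:** Let $t=t_n\in J$ be arbitrary and put $\rho=\alpha\nu$. Then $\rho\asymp h/g\to\infty$ and $\Lambda\asymp\nu\rho^{-1/2}\ge c\sqrt\nu$. We have

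$$\min\Big\{\Lambda,\frac{x^2}{4v}\Big\}\le R^*\le\frac{x^2}{2v},$$

so $R^*\to\infty$. Replacing $1+y^2$ by $y^2$ gives

$$R^*\le\tfrac32(\Lambda^2x^2/v)^{1/3}=O(\nu\rho^{-1/3}). \tag{3.4}$$

Fix $0<\varepsilon<1/3$, and take $\mathcal G$ and $Z=Z_*+Z'$ from Lemma 2. By (3.4), $P(\mathcal G^c)\le e^{-2R^*}$ for large $n$.

*Upper bound for the probability.* Define $\eta$ by $n\eta^2=x^2/v$, so that $\eta=O(x\sqrt h)$. The event $\Omega(\eta)$ of (A.1) fails with probability at most $2e^{-4R^*}$. On $\mathcal G\cap\Omega(\eta)$, Lemma 1(i), Lemma 2(ii) and (3.1) bound the conditional bias by $O(h^k+\eta+g^b)=o(x)$. By Lemma 2(ii), the conditional error probability on this event is at most

$$2\exp\Big\{-\frac{(1-\varepsilon)x^2}{2v(1+Z^2/\Lambda^2)}\Big\}.$$

If $Z\le\varepsilon\Lambda$, this is at most $2\exp\{-(1-\varepsilon)R^*/(1+\varepsilon^2)\}$. In any case it is at most $2\exp\{-(1-\varepsilon)(R^*-Z)\}$, by the definition of $R^*$. Moreover, Lemma 2(i) gives

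$$E\big[e^{(1-\varepsilon)Z};\,Z>\varepsilon\Lambda\big]\le e^{-\varepsilon^2\Lambda/2}Ee^{(1-\varepsilon/2)Z}\to0 .$$

Since $\varepsilon$ is arbitrary, $\liminf R_n/R^*\ge1$.

*Lower bound for the probability.* Put $a=x^2/(2v\Lambda)$. For $y>0$ the inequality $y+a/(1+y^2)\ge a$ is equivalent to $1+y^2\ge ay$. Hence $y=0$ is a minimizer in (3.2) exactly when $a\le2$. Choose $y=0$ in that case. Otherwise choose any minimizer $y$, and note that then $R^*\ge2\Lambda$ and $\log\rho=o(R^*)$.

Lemma 2(i) implies $P(Z'\le\varepsilon\Lambda)\to1$. By independence, and since $\Lambda y\le R^*$, in both cases

$$P\big(\mathcal G\cap\{Z_*\ge\Lambda y,\ Z'\le\varepsilon\Lambda\}\big)\ge e^{-\Lambda y-o(R^*)} .$$

On this event $V\ge(1-3\varepsilon)v(1+y^2)$. Whatever the conditional bias, the conditional error probability is at least $P(\xi_1>u)$ with $u=x/\sqrt V$. Also, $-\log P(\xi_1>u)\le(1+\varepsilon)u^2/2+C_\varepsilon$. Therefore $\limsup R_n/R^*\le1$, which proves (3.2).

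The ratio $2vR^*/x^2$ is a continuous nonincreasing function of $a$ that equals one exactly for $a\le2$. This gives the threshold. For fixed $x$ we have $a\to\infty$, so the minimizer tends to infinity and the first inequality in (3.4) is an asymptotic equality. Since $\Lambda^2/v=\nu^2/(\alpha\sigma^2\|K\|_\infty^2)$, we obtain (3.3). □

One might try another quantile estimator, or a bandwidth $g$ that varies with the rank. The next result covers every such choice that is linear and gives a partition.

**Proposition 2:** *Suppose that an ordered linear rule satisfies (2.1) for every design whose quantile function is a polynomial of degree at most three with $q>0$ on $[0,1]$. Then for uniform design, every $r$, every $J$ and every fixed $x>0$,*

$$\inf_{t\in J}R_n(t,x)=o\big(nh^{(k+4)/6}\big). \tag{3.5}$$

*If the errors have any common symmetric law with unit variance and unbounded support, the infimum is $o(nh)$.*

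**Proof of Proposition 2:** We show that the bias condition forces some spacing to be shared mainly among few cells. The argument uses the three test functions of Korovkin (1960).

Fix one of the stated designs. Let $\pi(u)=i/n$ for $s_{i-1}<u\le s_i$, which is a nondecreasing function of $u$. We first claim that for $\psi\in C_c^\infty(0,1)$ and $\chi\in C^\infty[0,1]$,

$$\int\psi(u)\{E\chi(\pi(u))-\chi(F(u))\}\,du=o(h^k). \tag{3.6}$$

Take $r=\chi\circ F$, and put $\varphi(u)=Er(T_{n\pi(u)})-r(u)$. This function is bounded, and (2.1) says that $K_h*\varphi=o(h^k)$ uniformly on compact subsets of $(0,1)$. With $\mathcal K\psi(u)=\int K_h(t-u)\psi(t)\,dt$, we have

$$\int\psi\varphi=\int(2\psi-\mathcal K\psi)(K_h*\varphi)+\int\varphi\,(1-\mathcal K)^2\psi=o(h^k)+O(h^{2k}).$$

Since $r(T_i)=\chi(F(T_i))$ and $E\max_i|F(T_i)-i/n|=O(n^{-1/2})=o(h^k)$, (3.6) follows.

Next let $u_0,p_0\in(0,1)$ with $F(u_0)<p_0$. Choose $u'>u_0$ with $F(u')<p_0$. Apply (3.6) to a probability density $\psi$ supported in $(u_0,u')$ and to a function $\chi\ge0$ that vanishes on $[0,F(u')]$ and equals one on $[p_0,1]$. Monotonicity of $\pi$ gives the first of the following bounds, and the second is symmetric:

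$$\begin{aligned}P\{\pi(u_0)\ge p_0\}&=o(h^k)\quad\text{if }F(u_0)<p_0,\\ P\{\pi(u_0)\le p_0\}&=o(h^k)\quad\text{if }F(u_0)>p_0.\end{aligned} \tag{3.7}$$

Now let $\chi$ have support in $[p_1,p_2]\subset(0,1)$, and let $\psi=1$ on a neighbourhood of $[Q(p_1),Q(p_2)]$. By (3.7), $(1-\psi)\chi(\pi)$ vanishes identically except with probability $o(h^k)$. Thus $\psi$ may be omitted from (3.6), which gives

$$\sum_i\chi(i/n)\,Ed_i=\int_0^1\chi q+o(h^k).$$

Insert (2.3) and (A.3). The columns of $(A_{ij})$ are probability vectors, so the resulting error is $O(n^{-1/2})$, and

$$\frac1n\sum_{i,j}\chi(i/n)A_{ij}\,q(j/n)=\int_0^1\chi q+o(h^k). \tag{3.8}$$

By linearity, (3.8) holds for every polynomial $q$ of degree at most two. Apply it to the pairs $(p^2\chi,1)$, $(p\chi,p)$ and $(\chi,p^2)$, and combine them with coefficients $1,-2,1$. Together with the case $(\chi,1)$, this yields

$$\frac1n\sum_{i,j}\chi(i/n)A_{ij}(i-j)^2=o(n^2h^k),\qquad\frac1n\sum_{i,j}\chi(i/n)A_{ij}\to\int\chi .$$

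Take a nonzero $\chi$ with $0\le\chi\le1$, supported in the interior of $J$. By Markov's inequality there are integers $1\le\mu=o(nh^{k/2})$ such that the terms with $|i-j|>\mu$ contribute $o(1)$ to the second sum. Hence some $j$, with $j/n$ within $\mu/n$ of the support of $\chi$, satisfies

$$\sum_{i:\,|i-j|\le\mu}A_{ij}\ge\tfrac12\int\chi .$$

By (3.7) for uniform design, Lemma 3 applies with $i_1=j-\mu-1$ and $i_2=j+\mu$.

For normal errors, the function $H$ of that lemma satisfies $H(u)\le C(1+u^2)$. The choice $\ell=(h^2\mu/n)^{1/3}=o(h)$ gives the bound $O\{(nh)^{2/3}\mu^{1/3}\}$, which proves (3.5). For general errors take $\ell=\theta h$ with fixed $\theta\in(0,1)$. Since $\mu=o(nh)$, the bound is $(2\theta+o(1))nh$, and $\theta$ is arbitrary. □

Quantile kernels of higher order can produce cells of negative length and so escape Proposition 2. The next result shows that such rules can help only by using extra smoothness of the design.

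**Proposition 3:** *Suppose that a centred linear rule satisfies (2.1) for $r(u)=u$, uniformly over $Q\in\mathcal Q_k$. Then for uniform design, every $r$, every $J$ and every fixed $x>0$,*

$$\inf_{t\in J}R_n(t,x)=o(nh).$$

*This holds for every symmetric error law with unit variance and unbounded support.*

**Proof of Proposition 3:** The bias condition forces the rule to follow a small local distortion of the design. By linearity it must then also follow a large one.

Fix $t_0$ in the interior of $J$ and $\varepsilon>0$. Let $G$ be an infinitely differentiable distribution function whose density is supported in $[-\varepsilon,\varepsilon]$. For $\zeta=c_\varepsilon h^k$ with $c_\varepsilon>0$ small enough,

$$Q_1(p)=(1-\zeta)p+\zeta G\big((p-t_0)/h\big)$$

belongs to $\mathcal Q_k$ for large $n$. We compare uniform order statistics $U_i$ with the design $Q_1(U_i)$.

Let $D_j$ and $s_i$ refer to the uniform design. With $U_0=0$ and $U_{n+1}=1$, put

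$$S_{ij}=\sum_{l\le i}A_{lj},\qquad\omega_j=G\Big(\frac{U_{j+1}-t_0}h\Big)-G\Big(\frac{U_j-t_0}h\Big),\qquad\gamma_i=\sum_jS_{ij}\omega_j .$$

The $\omega_j$ form a probability vector. By (2.3), the sequence $\gamma_i$ is bounded by $A_0$ and has total variation at most $A_0$. The second design has spacings $D_j+\zeta(\omega_j-D_j)$ and cut points $s_i+\zeta(\gamma_i-s_i)$.

By (A.2),

$$s_i-Es_i=\sum_j(S_{ij}-Es_i)e_j\Big/\sum_je_j,$$

and the coefficients in the numerator are bounded and sum to zero. Also, $Es_i$ is the cut point for the equidistant design. Bernstein's inequality, centring and (A.1) therefore give, outside an event of probability $O(1/n)$, a deterministic bound

$$\max_i\{|U_i-i/n|+|s_i-i/n|\}=o(h). \tag{3.9}$$

Let $\bar K(y)=\int_{-\infty}^yK$, and let $t=t_0+hy$ with $y$ fixed. For $r(u)=u$, summation by parts shows that the conditional mean of $\hat r(t)$ is

$$\sum_{i=0}^nD_i\,\bar K\big((t-s_i)/h\big).$$

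This expression is bounded for every design. Under (3.9), the spacings $D_i$ with $|t-s_i|\le2h$ have sum $O(h)$. By Taylor's formula, the difference between the conditional means for the two designs, divided by $\zeta$, is therefore

$$\sum_i(\omega_i-D_i)\bar K\Big(\frac{t-s_i}h\Big)-\sum_iD_iK_h(t-s_i)(\gamma_i-s_i)+O(\zeta/h). \tag{3.10}$$

Regard each sum as an integral over the intervals $[U_i,U_{i+1})$, on which $s_i=u+o(h)$. This gives

$$\sum_i\omega_i\bar K\Big(\frac{t-s_i}h\Big)=(K*G)(y)+o(1).$$

The sums $\sum_iD_i\bar K((t-s_i)/h)$ and $\sum_iD_iK_h(t-s_i)s_i$ both equal $t_0+o(1)$, and they cancel in (3.10). Finally,

$$\sum_iD_iK_h(t-s_i)\gamma_i=\int K_h(t-u)\gamma_{\lfloor nu\rfloor}\,du+o(1),$$

because moving the jumps of the step function from $U_i$ to $i/n$ changes it by $o(h)$ in $L^1$.

By assumption, the expected difference of the conditional means is $o(\zeta)$. The exceptional event contributes $O(1/n)=o(\zeta)$. With $G_n(z)=E\gamma_{\lfloor n(t_0+hz)\rfloor}$, we conclude that

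$$(K*G_n)(y)\to(K*G)(y)\qquad\text{for every }y .$$

By Helly's theorem, every subsequence of $G_n$ has a further subsequence converging pointwise to a function $G_\infty$ of bounded variation. Then $K*(G_\infty-G)=0$. The Fourier transform of $K$ is analytic and has only isolated zeros, so the finite signed measure $d(G_\infty-G)$ has zero Fourier transform. Thus $G_\infty-G$ is constant almost everywhere, and the constant is zero because $\int K=1$. Hence $G_n\to G$ locally in $L^1$.

For large $n$ we can therefore find $z_1\in[-2\varepsilon,-\varepsilon]$ and $z_2\in[\varepsilon,2\varepsilon]$ with $G_n(z_2)-G_n(z_1)\ge1/2$. For $i_l=\lfloor n(t_0+hz_l)\rfloor$ this reads

$$\sum_j(S_{i_2j}-S_{i_1j})\,E\omega_j\ge\tfrac12 .$$

Some $j$ thus has $S_{i_2j}-S_{i_1j}\ge1/2$. By (3.9), Lemma 3 applies with $c_0=1/2$. Taking $\ell=\theta h$, we get

$$\limsup_n\frac1{nh}\inf_{t\in J}R_n(t,x)\le2\theta+4\varepsilon H\Big(\frac{12x}{\sigma\theta}\Big).$$

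Let $\varepsilon\to0$ and then $\theta\to0$. □

We now give two ways of attaining (1.3). The first uses extra smoothness of the design, and the second gives up linearity.

**Proposition 4:** *The following statements hold uniformly in $t\in J$ and over the indicated class of designs. In both, $x=x_n>0$ is bounded and $nhx^2\to\infty$.*

*(i) Let $2\le b\le k_s$, $g^b=o(h^k)$ and $ng/\log n\to\infty$. Then the quantile rule is efficient on $\mathcal Q_b$. If also $g/h\to\infty$, which is possible when $b>k$, then $R_n(t,x)\sim x^2/(2v_0)$.*

*(ii) Let $K_s\ge0$, $g^2=o(h^k)$ and $ng\ge\log^4n$. On $\mathcal Q_2$, the bias and mean squared error of the capped rule differ from those of the quantile rule by less than any power of $1/n$. The capped rule is efficient and satisfies $R_n(t,x)\sim x^2/(2v_0)$.*

Part (ii) permits the recommended bandwidth (2.5) with $k_s=2$.

**Proof of Proposition 4:** (i) Let $\varepsilon_n\to0$ so slowly that Lemma 1(ii) applies and $\varepsilon_n^2m/\log n\to\infty$. If $g/h\to\infty$, require also $\varepsilon_n^2m/(nh)\to\infty$.

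Suppose that $\max_i|nd_i-q(i/n)|\le\varepsilon_n$ and that $\Omega(\eta)$ holds, where $1/n\le\eta\to0$. Then the cells are ordered, and the active ones have length $(1+o(1))/(nf(t))$. A Riemann sum approximation, Lemma 1(i) and (3.1) give

$$V=(1+o(1))v_0,\qquad B=O(\eta+g^b). \tag{3.11}$$

For $\eta=n^{-1/2}\log n$ the exceptional probability is smaller than any power of $1/n$. Since $V$ and $B^2$ are always $O(h^{-2})$, (2.1) and (2.2) follow.

If $g/h\to\infty$, take $n\eta^2=x^2/v_0$. The exceptional probability is then $O(e^{-x^2/v_0})$. Outside this event, the error is conditionally normal with mean $o(x)$ and variance $(1+o(1))v_0$. This proves the claim about $R_n$.

(ii) On $\Omega(\eta)$ with $1/n\le\eta\le\beta^2$, we have uniformly in $i$

$$nc_i=(1+\sqrt\beta)\,q(i/n)+O(\beta). \tag{3.12}$$

Use this with $\eta=\beta^2$, and use Lemma 1(ii) with $\varepsilon=\beta$. Except with probability $O(ne^{-c\log^2n})$, we get $d_i\le c_i$ for all $i$, and hence $\tilde s_i=s_i$ for all $i$. For ordered rules $V$ and $B$ are bounded, so the statements about bias, mean squared error and efficiency follow. Also, $V/v_0\to1$ in probability by (3.11), which gives $R_n\le(1+o(1))x^2/(2v_0)$.

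For the reverse inequality, let $n\eta^2=x^2/v_0$ and assume only $\Omega(\eta)$. For large $n$, (3.12) gives $c_i\ge Q(i/n)-Q((i-1)/n)$. Put $\Delta_0=\max_i|s_i-Q(i/n)|$, which is $O(\eta+g^2)$ by Lemma 1(i). Induction in (2.6) yields

$$Q(i/n)-\Delta_0\le\tilde s_i\le Q(i/n)+\Delta_0 .$$

By (3.1), the conditional bias is $o(x)$. The last cell is not active, and each active cell has length at most $c_i=(1+o(1))/(nf(t))$. The Cauchy–Schwarz inequality on each cell gives

$$V\le\sigma^2\max_{i\text{ active}}c_i\int K_h^2=(1+o(1))v_0 .$$

Since $\Omega(\eta)$ fails with probability at most $2e^{-2x^2/v_0}$, the proof is complete. □

The order in Proposition 2 is best possible. Take $K_s\ge0$ and $g=\delta_nh^{k/2}$, where $\delta_n\to0$ arbitrarily slowly. This rule is ordered and linear, and it is efficient by Proposition 4(i). By (3.3), its exponent has order $\delta_n^{1/3}nh^{(k+4)/6}$.

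To summarize, fix $r$, $J$ and $x>0$. For uniform design and normal errors, define the Bahadur efficiency relative to the fixed design as

$$\operatorname{eff}=\liminf_{n\to\infty}\ \inf_{t\in J}\frac{R_n(t,x)}{x^2/(2v_0(t))}.$$

**Corollary:**

*(i) Every ordered linear rule that is efficient for all smooth positive design densities has $\operatorname{eff}=0$.*

*(ii) Consider centred linear rules that are efficient uniformly on $\mathcal Q_b$. If $2\le b\le k$, all have $\operatorname{eff}=0$. If $b>k$, there is one with $\operatorname{eff}=1$.*

*(iii) Among ordered rules that are efficient uniformly on $\mathcal Q_2$, the largest value of $\operatorname{eff}$ is one. The capped rule of Proposition 4(ii) attains it.*

**Proof:** Only the bound $\operatorname{eff}\le1$ in (iii) remains. Condition (2.2) for $r=0$ gives $EV\sim v_0$. Since $V$ is bounded, $P\{V\ge(1-\varepsilon)v_0\}\ge c\varepsilon v_0$ for large $n$. Hence, for each $\varepsilon\in(0,1)$,

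$$R_n\le\frac{(1+o(1))\,x^2}{2(1-\varepsilon)v_0}+O(\log n).\qquad\square$$

## A Appendix

### A.1 On order statistics

Put $U_i=F(T_i)$ for $1\le i\le n$, $U_0=0$ and $U_{n+1}=1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

$$P\{\Omega(\eta)^c\}\le2e^{-2n\eta^2},\qquad\Omega(\eta)=\Big\{\max_{1\le i\le n}|U_i-i/n|\le\eta\Big\}. \tag{A.1}$$

Extend $Q$ by $Q(-p)=-Q(p)$ and $Q(1+p)=2-Q(1-p)$. The extension has a Lipschitz derivative. On $\Omega(\eta)$ with $\eta\ge1/n$, we have $T_i=Q(i/n)+O(\eta)$, also for the reflected indices.

With independent standard exponential variables $e_0,\dots,e_n$, we may write

$$U_{j+1}-U_j=e_j\Big/\sum_{l=0}^ne_l . \tag{A.2}$$

Since $D_j=q(\theta_j)(U_{j+1}-U_j)$ for some $\theta_j\in[U_j,U_{j+1}]$, (A.1) and the Cauchy–Schwarz inequality give, uniformly in $j$,

$$ED_j=q(j/n)/n+O(n^{-3/2}). \tag{A.3}$$

We use Bernstein's inequality in the form

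$$P\Big\{\Big|\sum_jb_j(e_j-1)\Big|>u\Big\}\le2\exp\Big\{-c\min\Big(\frac{u^2}{\sum_jb_j^2},\frac u{\max_j|b_j|}\Big)\Big\}.$$

We also use the inequality of McDiarmid (1989). If a function of $n'$ independent variables changes by at most $d$ when one variable changes, it deviates from its mean by more than $u$ with probability at most $2\exp\{-2u^2/(n'd^2)\}$.

### A.2 On the cells of the quantile rule

**Lemma 1:** *Uniformly over $Q\in\mathcal Q_b$, $2\le b\le k_s$, the quantile rule has the following properties.*

*(i) On $\Omega(\eta)$ with $\eta\ge1/n$, $s_i-Q(i/n)=O(\eta+g^2)$ for all $i$. If also $\eta\to0$ and $t\in J$, the active cells satisfy $i/n-F(t)=o(1)$, and $\Delta=O(\eta+g^b)$.*

*(ii) There are constants $c,C>0$ such that, for $C(g+1/m)\le\varepsilon\le1$,*

$$P\Big\{\max_i|nd_i-q(i/n)|>\varepsilon\Big\}\le Cn\,e^{-c\varepsilon^2m}.$$

**Proof of Lemma 1:** (i) Since $\sum_l|a_l|\le\int|K_s|$,

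$$s_i=\int K_s(u)Q(i/n+gu)\,du+O(\eta).$$

By Taylor's formula, the integral is $Q(i/n)+O(g^2)$ for all $i$, and $Q(i/n)+O(g^b)$ for $g\le i/n\le1-g$. The first bound locates the active cells, and the second then applies to them.

(ii) For the quantile rule, the coefficients in (2.3) vanish for $|i-j|>m$ and satisfy $|A_{ij}|\le C/m$ and $\sum_jA_{ij}=1+O(1/m)$. By (A.1), (A.2) and Bernstein's inequality, outside an event of probability $Ce^{-c\varepsilon^2n}$,

$$nD_j=\{q(i/n)+O(\varepsilon)\}e_j\qquad\text{whenever }|i-j|\le m .$$

For each $i$, Bernstein's inequality also gives $|\sum_jA_{ij}(e_j-1)|\le\varepsilon$ and $\sum_j|A_{ij}|e_j\le C$, except with probability $4e^{-c\varepsilon^2m}$. Take a union over $i$ and rescale $\varepsilon$. □

**Lemma 2:** *Assume the conditions of Proposition 1. Let $t=t_n\in J$, $\rho=\alpha\nu$ and $0<\varepsilon<1/3$. The design can be constructed together with an event $\mathcal G$ and independent variables $Z_*,Z'\ge0$ such that the following hold for large $n$, with $Z=Z_*+Z'$.*

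*(i) $P(\mathcal G^c)\le C\exp(-c\nu/\log^4\rho)$ and $P(Z_*>z)=\rho^{-1}e^{-z}$ for $z\ge0$. Also, $Ee^{\lambda Z}=e^{o(\Lambda)}$ for each $\lambda\in(0,1)$.*

*(ii) On $\mathcal G$, the active cells have total length $O(h)$, and $V\le(1+\varepsilon)v(1+Z^2/\Lambda^2)$.*

*(iii) On $\mathcal G\cap\{Z'\le\varepsilon\Lambda\}$, $V\ge(1-3\varepsilon)v(1+Z_*^2/\Lambda^2)$.*

**Proof of Lemma 2:** Let $\delta>0$ be small and fixed. The constants in $O(\delta)$ below do not depend on $\delta$.

*The design near $t$.* Let $p=F(t)$ and $I=\#\{i:U_i\le p,\ 1\le i\le n\}$. Given $I$, the points on $[0,p]$ and on $[p,1]$ are independent uniform samples. Represent their spacings as in (A.2), using independent standard exponential variables $e_0^-,e_0^+$ and $e_j$, $j\ne0$, which are also independent of $I$. Here $e_j$ belongs to $[U_{I+j},U_{I+j+1}]$, while $e_0^-$ and $e_0^+$ belong to the two parts into which $p$ divides $[U_I,U_{I+1}]$. Put $e_0=e_0^-+e_0^+$.

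Include the following events in $\mathcal G$.

1. On each side of $p$, the number of points and the normalizing sum lie within a factor $1\pm\delta$ of $np$ and $n(1-p)$, respectively.
2. Every sum of consecutive $e_j$ with $|j|\le4\nu$ differs from its number of terms by at most $\delta\nu$.
3. Every subinterval of $[0,1]$ of length $\delta h$ contains more than $2m$ design points.

Bernstein's inequality, binomial tail bounds and union bounds show that these events fail with probability at most $Ce^{-c\nu}$. For the third, use a grid of mesh $\delta h/2$ and $m=o(\nu)$.

The first two events give, for $|j|\le4\nu$,

$$D_{I+j}=(1+O(\delta))\frac h\nu e_j,\qquad T_{I+j}=t+h\{j/\nu+O(\delta)\}.$$

The third gives $s_i=T_i+O(\delta h)$ for all $1\le i\le n$. Hence only cells $I+i$ with $|i|\le2\nu$ can be active. Their total length is at most $C(h/\nu)\sum_{|j|\le4\nu}e_j=O(h)$.

For $|i|\le2\nu$, define

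$$\kappa_i=K(-i/\nu),\qquad(\mathcal Au)_i=\sum_la_lu_{i+l-1},\qquad(\bar{\mathcal A}u)_i=\sum_l|a_l|u_{i+l-1}.$$

Since $K$ is Lipschitz, $\nu w_{I+i}=\kappa_i(\mathcal Ae)_i+O(\delta)(\bar{\mathcal A}e)_i$. With Euclidean norms and coordinatewise products,

$$\nu^2V/\sigma^2=\|\kappa\mathcal Ae\|^2+O(\delta)\|\bar{\mathcal A}e\|^2 . \tag{A.4}$$

*Truncation.* Put $\tau=\log\rho$. Let $X_j=\min(e_j,\tau)$ for $j\ne0$, and $X_0=\min(e_0^+,\tau)$. Let $W_j=e_j-X_j$ and $Z=\sum_{|j|\le4\nu}W_j$.

The $X_j$ are independent and identically distributed, with mean and variance tending to one. Hence

$$E\|\kappa\mathcal AX\|^2=(1+o(1))(1+\alpha)M(K)\nu,\qquad E\|\bar{\mathcal A}X\|^2=O(\nu).$$

Changing one $X_j$ changes either squared norm by at most $C\tau^2$. By McDiarmid's inequality, both lie within $\delta\nu$ of their means, except with probability $4e^{-c\nu/\tau^4}$. This is the last event included in $\mathcal G$.

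For the excesses, the triangle inequality gives $\|\bar{\mathcal A}W\|\le\sqrt\alpha\,Z$. The cross term satisfies

$$|\langle\kappa\mathcal AX,\kappa\mathcal AW\rangle|\le C\tau Z\le C\tau\rho^{-1/2}(\nu+\alpha Z^2)=o(1)(\nu+\alpha Z^2).$$

Insert these bounds in (A.4) and divide by $(1+\alpha)M(K)\nu=\alpha\|K\|_\infty^2\Lambda^2$. On $\mathcal G$ we obtain

$$\frac Vv=1+\frac{S^2}{\Lambda^2}+O(\delta)\Big(1+\frac{Z^2}{\Lambda^2}\Big),\qquad S=\frac{\|\kappa\mathcal AW\|}{\sqrt\alpha\,\|K\|_\infty}\le Z . \tag{A.5}$$

This proves (ii) for small $\delta$.

*One large spacing.* Choose $j_*\ne0$ with $|j_*|\le\nu$ and $|\kappa_{j_*}|\to\|K\|_\infty$. Put $Z_*=W_{j_*}$ and $Z'=Z-Z_*$. These variables are independent, and $Z_*$ has the stated law. Since $m=o(\nu)$, we have $S\ge(1-o(1))Z_*-Z'$. If $Z'\le\varepsilon\Lambda$, it follows that

$$S^2\ge(1-o(1))Z_*^2-\varepsilon(\Lambda^2+Z_*^2).$$

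Together with (A.5), this proves (iii) for small $\delta$.

Finally, $Ee^{\lambda(e_1-\tau)_+}=1+\lambda/\{\rho(1-\lambda)\}$. Therefore

$$Ee^{\lambda Z}\le\frac1{1-\lambda}\exp\Big\{\frac{9\nu\lambda}{\rho(1-\lambda)}\Big\}=e^{o(\Lambda)},$$

which completes (i). □

### A.3 On a single gap

Let the errors be symmetric with unbounded support, so that $H(u)=-\log P(\xi_1>u)$ is finite for all $u$.

**Lemma 3:** *Consider a linear rule and uniform design. Suppose that indices $i_1<i_2$ and $j$, depending on $n$, satisfy*

$$\sum_{i_1<i\le i_2}A_{ij}\ge c_0$$

*for a constant $c_0\in(0,1]$. Suppose also that, with probability at least $1/2$, $s_{i_1}\le s_{i_2}$ and both lie in a fixed compact subset of the interior of $J$. Then for large $n$, all $r$, all $x>0$ and $0<\ell\le h$,*

$$\inf_{t\in J}R_n(t,x)\le2n\ell+(i_2-i_1)\,H\Big(\frac{6xh}{c_0\sigma\ell}\Big)+\log n .$$

**Proof of Lemma 3:** The spacings are uniformly distributed on the simplex, so $P(D_j\ge\ell)=(1-\ell)^n\ge e^{-2n\ell}$. Given this event, they are distributed as $1-\ell$ times an unconditioned vector of spacings, with $\ell$ added to coordinate $j$. This operation moves each cut point by $O(h)$. By linearity, with conditional probability at least $1/2$,

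$$\lambda:=(s_{i_2}-s_{i_1})/h\ge c_0\ell/h,\qquad[s_{i_1}-h,\,s_{i_2}+h]\subset J .$$

For such a design, consider

$$\phi(t)=\sum_{i_1<i\le i_2}w_i(t)=\int_{s_{i_1}}^{s_{i_2}}K_h(t-u)\,du .$$

This function has integral $\lambda h$, is bounded by $\lambda\|K\|_\infty$, and vanishes outside a subinterval of $J$ of length $(\lambda+2)h$. The set where $\phi<\lambda/(2\lambda+4)$ contributes at most half of the integral. Consequently

$$\phi(t)\ge\frac\lambda{2\lambda+4}\ge\frac{c_0\ell}{6h}$$

on a subset of $J$ of measure at least $h/(2\|K\|_\infty)$.

Fix $t$ in this subset. Condition on the design and on the errors outside the block $i_1<i\le i_2$, which fixes the remaining part of $\hat r(t)-r(t)$. Require each error in the block to exceed $6xh/(c_0\sigma\ell)$ in absolute value, with signs chosen so that all nonzero $w_i(t)\xi_i$ have the sign of that remaining part (positive if it is zero). Then $|\hat r(t)-r(t)|>x$. By symmetry and independence, this requirement has probability at least $\exp\{-(i_2-i_1)H(6xh/(c_0\sigma\ell))\}$.

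Fubini's theorem now gives

$$\int_Je^{-R_n(t,x)}\,dt\ge\frac h{4\|K\|_\infty}\exp\Big\{-2n\ell-(i_2-i_1)H\Big(\frac{6xh}{c_0\sigma\ell}\Big)\Big\}.$$

The interval $J$ has length less than one, and the factor in front exceeds $1/n$ for large $n$. This proves the lemma. □
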